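# The worst-case error of the best harmonic Ritz vector of a symmetric matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well harmonic Rayleigh–Ritz approximates an eigenvector $x$ of a real symmetric matrix with simple eigenvalue $\lambda$. For any real shift other than the remaining eigenvalues, we bound the error of the best harmonic Ritz vector in terms of the spectrum, the dimension $k$ of the subspace $\mathcal V$ and $\tau=\tan^2\angle(\mathcal V,x)$. The bound is the exact worst case, for every $k\ge2$ and $\tau>0$, if the remaining eigenvalues may be multiple. For shifts near $\lambda$, including $\lambda$ itself, it is $O(k\tau)$ uniformly in the shift. Sleijpen and van den Eshof conjectured the bound $k\tau$ for the shift $\lambda$. We disprove this in general, give the correct constant, and prove the conjecture for Krylov subspaces. We also show that their product selection finds a vector with squared error $O(k\tau)$ when $\lambda$ is the unique eigenvalue closest to the shift.

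**Key words.** harmonic Rayleigh–Ritz; a priori error bounds; interior eigenvalues; Krylov subspaces; selection strategies

**AMS subject classification.** 65F15, 65F50

## 1 Introduction

Large eigenvalue problems $Ax=\lambda x$ are usually solved by building a subspace $\mathcal V$ of modest dimension $k$ and extracting an approximate eigenvector from it. When $A$ is real symmetric and $\lambda$ is an interior eigenvalue, a standard extraction method is harmonic Rayleigh–Ritz with a shift $\sigma$ near $\lambda$ [4, 6]. This paper asks how much accuracy the extraction can lose, compared with the best possible value $\tau\equiv\tan^2\angle(\mathcal V,x)$.

Sleijpen and van den Eshof [9, Theorems 5.1 and 5.2] gave a priori bounds for a harmonic Ritz pair; related estimates are in [4]. These bounds need $\tau$ to be below a threshold of the order of $|\lambda-\sigma|$, so their range shrinks as the shift improves. For $\sigma=\lambda$ the authors conjectured that the harmonic Ritz vectors $\tilde u_j$ satisfy

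$$\min_j\tan^2\angle(\tilde u_j,x)\le k\tau .\tag{1}$$

They also proposed a rule, called product selection, for choosing among the $\tilde u_j$, and supported it by experiments.

Later bounds also have difficulty with accurate shifts. Those of Chen and Jia [1] and Jia [3] contain the norm of the inverse of the projection of $A-\sigma I$ on $\mathcal V$. Vecharynski [11] removed this factor for Hermitian matrices, and Wu [12] did so for general matrices. Their bounds contain the separation of $\lambda$ from the other harmonic Ritz values and the condition number of $A-\sigma I$, which is unbounded as $\sigma\to\lambda$. This condition number also appears in the recent analysis of a sketched harmonic method [2]. Shao [8] obtains probabilistic guarantees for a different, randomized, extraction method. For standard Rayleigh–Ritz and an extreme eigenvalue, an optimal a priori bound for sufficiently small angles is due to Sleijpen, van den Eshof and Smit [10].

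We treat a simple eigenvalue of a real symmetric matrix. Definitions and tools are collected in Sections 2 and 3.

Section 4 contains the main result, a bound on $\min_j\tan^2\angle(\tilde u_j,x)$ for every angle, every dimension and every real shift that is not one of the other eigenvalues. No smaller bound can be given in terms of $k$, $\tau$, $\sigma$ and the set of eigenvalues.

In Section 5 we make this bound explicit for shifts between the two neighbors of $\lambda$. It stays of order $k\tau$ as $\sigma\to\lambda$. For an interior eigenvalue, the threshold in [9] turns out to be exactly the angle at which the worst case begins to grow with $k$.

Conjecture (1) is the subject of Section 6. It fails already for $4\times4$ matrices, but it holds for Krylov subspaces.

Section 7 gives an a priori bound for product selection, when $\lambda$ is the unique eigenvalue closest to $\sigma$.

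## 2 Harmonic Rayleigh–Ritz

The following assumptions hold throughout.

* The matrix $A$ is real symmetric and $\lambda$ is a simple eigenvalue with unit eigenvector $x$. The set $\Lambda$ of the other eigenvalues has at least two elements.
* The shift $\sigma$ is real and $\sigma\notin\Lambda$. We allow $\sigma=\lambda$.
* The subspace $\mathcal V$ has dimension $k\ge2$, and $0<\tau<\infty$.

Norms are Euclidean. The neighbors of $\lambda$ in $\Lambda$ are $\lambda_-<\lambda<\lambda_+$, with $\lambda_\pm=\pm\infty$ if there is no such neighbor. We call $\lambda$ *interior* if both are finite.

A harmonic Ritz pair $(\tilde\theta,\tilde u)$, with $\tilde u\in\mathcal V\setminus\{0\}$, is defined by

$$\tilde u-(\tilde\theta-\sigma)^{-1}(A-\sigma I)\tilde u\ \perp\ (A-\sigma I)\mathcal V ,\tag{2}$$

where $\tilde\theta=\infty$ is allowed. Since $x\notin\mathcal V$ and $\sigma\notin\Lambda$, the quadratic form of $(A-\sigma I)^2$ is positive definite on $\mathcal V$. It can therefore be diagonalized together with the form of $A-\sigma I$, cf. [9, Lemma 3.1].

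Let $\mathcal P$ be the two-dimensional space of real polynomials of degree at most two that vanish at $\sigma$. We have found a basis $\tilde u_1,\dots,\tilde u_k$ of $\mathcal V$ with

$$\tilde u_i^TP(A)\tilde u_j=0\qquad(i\ne j,\ P\in\mathcal P).\tag{3}$$

Any basis with property (3) is called a *harmonic Ritz basis*. Its members satisfy (2) with

$$\frac1{\tilde\theta_j-\sigma}=\frac{\tilde u_j^T(A-\sigma I)\tilde u_j}{\|(A-\sigma I)\tilde u_j\|^2}.\tag{4}$$

If the $\tilde\theta_j$ are distinct, the basis is unique up to order and scaling. Otherwise our upper bounds hold for every choice of it.

For comparison we recall the bounds of [9]. Let $\lambda$ be interior and $\lambda_-<\sigma<\lambda$. Write $(\tilde\theta_+,\tilde u_+)$ for the pair with the smallest finite harmonic Ritz value to the right of $\sigma$. If $\tau<(\lambda-\sigma)/(\sigma-\min\Lambda)$, this pair exists and

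$$0\le\tilde\theta_+-\lambda\le\tau\max_{t\in\Lambda}\frac{(t-\sigma)(t-\lambda)}{(\lambda-\sigma)+\tau(t-\sigma)} .\tag{5}$$

If moreover $\tilde\theta_+<\lambda_+$, and $\lambda_q\in\Lambda$ is closest to $(\sigma+\tilde\theta_+)/2$, then

$$\tan^2\angle(\tilde u_+,x)\le\frac{(\lambda-\sigma)(\tilde\theta_+-\lambda)}{(\lambda_q-\sigma)(\lambda_q-\tilde\theta_+)} .\tag{6}$$

The proof of (6) in [9] rests on one member of $\mathcal P$, namely $(t-\sigma)(t-\tilde\theta_+)$. We take over the idea of working with quadratic polynomials in $A$, but use all of $\mathcal P$.

## 3 Some auxiliary results

For a polynomial $P$ put

$$m(P)\equiv\min_{t\in\Lambda}P(t),\qquad M(P)\equiv\max_{t\in\Lambda}P(t).$$

### 3.1 The distance to the best approximation

Let $v=x+e$, with $e\perp x$, be the appropriate multiple of the orthogonal projection of $x$ on $\mathcal V$. Then $\|e\|^2=\tau$, and both $v$ and $e$ are orthogonal to $\mathcal V\cap x^\perp$.

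Put $J\equiv\{j: x^T\tilde u_j\ne0\}$. Until Section 7 we scale the basis so that $x^T\tilde u_j=1$ for $j\in J$. We can then write

$$v=\sum_{j=1}^kc_j\tilde u_j\qquad\text{with}\qquad\sum_{j\in J}c_j=1 .$$

**Lemma 3.1.** *Let $P\in\mathcal P$, $N_i\equiv\tilde u_i^TP(A)\tilde u_i$ and $S\equiv v^TP(A)v$. Then*

$$S=\sum_{i=1}^kc_i^2N_i\le P(\lambda)+\tau M(P).\tag{7}$$

*For $j\in J$ we have*

$$\tan^2\angle(\tilde u_j,x)=\tau+\|\tilde u_j-v\|^2,\tag{8}$$

$$m(P)\,\|\tilde u_j-v\|^2\le S+(1-2c_j)N_j .\tag{9}$$

*Proof.* Relation (7) follows from (3) and $S=P(\lambda)+e^TP(A)e$. The vector $\tilde u_j-v$ lies in $\mathcal V\cap x^\perp$ and is therefore orthogonal to $e$, which gives (8). By (3), $v^TP(A)\tilde u_j=c_jN_j$. Hence the right-hand side of (9) equals $(\tilde u_j-v)^TP(A)(\tilde u_j-v)$, and (9) follows because $\tilde u_j-v\perp x$. ∎

### 3.2 A polygon determined by the spectrum

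Consider weights $\mu_t\ge0$ and $\nu_t\ge0$, for $t\in\Lambda$, such that

$$P(\lambda)+\sum_t\mu_tP(t)=\sum_t\nu_tP(t)\qquad\text{for all }P\in\mathcal P.\tag{10}$$

This amounts to two linear equations. The pairs

$$(a,b)=\Big(\sum_t\mu_t,\ \sum_t\nu_t\Big)$$

obtained in this way form an unbounded convex polygon $\Omega$. It is not empty, because the evaluations at two points of $\Lambda$ span the dual of $\mathcal P$. The choice $P(t)=(t-\sigma)^2$ shows that $b>0$ whenever $a>0$.

Let $\Omega_0$ be the cone defined in the same way with the term $P(\lambda)$ omitted. Then $\Omega+\Omega_0\subset\Omega$ and $(1,1)\in\Omega_0$.

The first of the two quantities in our bound is

$$\beta(\tau)\equiv\sup\{b:(\tau,b)\in\Omega\},\qquad\sup\emptyset\equiv-\infty .\tag{11}$$

**Lemma 3.2.** $\ \beta(\tau)=\inf\{P(\lambda)+\tau M(P):P\in\mathcal P,\ m(P)\ge1\}$. *The infimum, and the supremum in (11), are attained if $\beta(\tau)>-\infty$.*

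*Proof.* Definition (11) is a linear program in the weights. Its dual minimizes $P(\lambda)+\tau y$ over $P\in\mathcal P$ and $y\in\mathbb R$, subject to $1\le P(t)\le y$ on $\Lambda$. A multiple of $(t-\sigma)^2$ shows that the dual is feasible. By the duality theorem [7, Chapter 7], either both programs attain the same finite value, or the first is infeasible and the second is unbounded below. ∎

### 3.3 Pairs of vectors

For $a\ge\tau$ and $b>0$ define

$$h_\tau(a,b)\equiv\frac{\big(\sqrt{ab}-\sqrt{(a-\tau)(b+\tau)}\big)^2}{\tau}
=\frac{\tau\,(b-a+\tau)^2}{\big(\sqrt{ab}+\sqrt{(a-\tau)(b+\tau)}\big)^2}.\tag{12}$$

The second quantity in our bound is

$$\eta(\tau)\equiv\sup\{h_\tau(a,b):(a,b)\in\Omega,\ a\ge\tau\}.\tag{13}$$

The next lemma explains where $h_\tau$ comes from.

**Lemma 3.3.** *Let $w,w'\perp x$ be nonzero, and put*

$$a=\tfrac12\big(\|w\|\|w'\|+w^Tw'\big),\qquad b=\tfrac12\big(\|w\|\|w'\|-w^Tw'\big).$$

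(i) *There are nonnegative weights $\mu_t$ and $\nu_t$, with sums $a$ and $b$, such that $w^TP(A)w'=\sum_t(\mu_t-\nu_t)P(t)$ for every polynomial $P$.*

(ii) *Suppose that $w=f+\alpha s$ and $w'=f-\alpha's$ are different, where $\|f\|^2=\tau$, $\|s\|=1$ and $s\perp f$. Then $a\ge\tau$, $b>0$ and $h_\tau(a,b)=\min(\alpha^2,\alpha'^2)$.*

*Proof.* (i) Let $\omega^2=\|w'\|/\|w\|$, $y=\frac12(\omega w+w'/\omega)$ and $z=\frac12(\omega w-w'/\omega)$. Then $\|y\|^2=a$, $\|z\|^2=b$ and

$$w^TP(A)w'=y^TP(A)y-z^TP(A)z .$$

Take for $\mu_t$ and $\nu_t$ the squared norms of the components of $y$ and $z$ in the eigenspace of $t$.

(ii) We have $a-b=\tau-\alpha\alpha'$ and $4ab=\|w\|^2\|w'\|^2-(w^Tw')^2=\tau(\alpha+\alpha')^2>0$. Therefore

$$4(a-\tau)(b+\tau)=4ab+4\tau(a-b-\tau)=\tau(\alpha-\alpha')^2 .$$

So $a\ge\tau$, and $h_\tau(a,b)=\frac14(|\alpha+\alpha'|-|\alpha-\alpha'|)^2=\min(\alpha^2,\alpha'^2)$. ∎

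We will also need the following estimate, which is in the spirit of Wielandt's inequality.

**Lemma 3.4.** *Let $K\ge1$, $a\ge a_0\ge\tau$ and $a/K\le b\le Ka$. Then*

$$h_\tau(a,b)\le h_\tau(a_0,Ka_0)\le K\tau .$$

*Proof.* We can write $h_\tau=\tau\sinh^2D$ with

$$D(a,b)\equiv\operatorname{arsinh}\sqrt{b/\tau}-\operatorname{arcosh}\sqrt{a/\tau}.$$

The function $D$ increases with $b$. For fixed $c>0$, the derivative of $D(a,ca)$ with respect to $y=\sqrt{a/\tau}$ is $(y^2+1/c)^{-1/2}-(y^2-1)^{-1/2}<0$. Moreover, $D(a,ca)\to\frac12\ln c$ as $a\to\infty$. Hence

$$-\tfrac12\ln K\le D(a,b)\le D(a_0,Ka_0)\quad\text{and}\quad\tfrac12\ln K\le D(a_0,Ka_0)\le D(\tau,K\tau).$$

The claim follows since $D(\tau,K\tau)=\operatorname{arsinh}\sqrt K$. ∎

Taking $P(t)=(t-\sigma)^2$ in (10) shows that $b/a$ and $a/b$ are bounded on the set in (13). So $\eta(\tau)$ is finite.

## 4 An optimal a priori bound

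Define

$$\Phi_k(\tau)\equiv\tau+\max\{\eta(\tau),\ (k-1)\beta(\tau)\}.\tag{14}$$

The functions $\eta$ and $\beta$ depend only on $\lambda$, $\sigma$ and the set $\Lambda$.

**Theorem 4.1.** *Under the assumptions of Section 2, every harmonic Ritz basis of $\mathcal V$ satisfies*

$$\min_j\tan^2\angle(\tilde u_j,x)\le\Phi_k(\tau).\tag{15}$$

*If every eigenvalue in $\Lambda$ has multiplicity at least $2k$, then $\Phi_k(\tau)$ is the supremum of the left-hand side over all $k$-dimensional subspaces with $\tan^2\angle(\mathcal V,x)=\tau$ and their harmonic Ritz bases.*

We prove the two statements in Sections 4.1 and 4.2.

### 4.1 The upper bound

The two terms in the maximum correspond to two situations. Either one harmonic Ritz vector has a coefficient of at least one half in the expansion of $v$, or none has. Together with (8), the following lemma proves (15).

**Lemma 4.1.** (i) *If $j\in J$ and $c_j\ge\frac12$, then $\|\tilde u_j-v\|^2\le\eta(\tau)$.*

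(ii) *If $c_j<\frac12$ for all $j\in J$, then $\beta(\tau)\ge0$ and $\min_{j\in J}\|\tilde u_j-v\|^2\le(k-1)\beta(\tau)$.*

*Proof.* (i) We may assume that $\tilde u_j=v+\alpha s$ with $\alpha>0$ and a unit vector $s\in\mathcal V\cap x^\perp$. Thus $\tilde u_j=x+w$ with $w\equiv e+\alpha s$. The vector

$$z\equiv v-c_j\tilde u_j=(1-c_j)v-c_j\alpha s$$

is a combination of the other basis vectors. So $\tilde u_j^TP(A)z=0$ for all $P\in\mathcal P$.

Suppose first that $c_j\ne1$. Then $z/(1-c_j)=x+w'$, where $w'=e-\alpha's$ and $\alpha'=c_j\alpha/(1-c_j)$. Note that $w'\neq w$, and that $c_j\ge\frac12$ implies $|\alpha'|\ge\alpha$. The orthogonality relation reads

$$P(\lambda)+w^TP(A)w'=0\qquad(P\in\mathcal P).$$

Lemma 3.3 now gives a point $(a,b)\in\Omega$ with $a\ge\tau$ and $h_\tau(a,b)=\alpha^2$.

If $c_j=1$, then $w^TP(A)s=0$ for all $P\in\mathcal P$. Lemma 3.3(i), applied to $w$ and $-s$, shows that

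$$(a_0,b_0)\equiv\tfrac12\big(\|w\|-\alpha,\ \|w\|+\alpha\big)\in\Omega_0 .$$

Here $4a_0b_0=\tau$ and $b_0-a_0=\alpha$. Fix any $(a,b)\in\Omega$. The points $(a,b)+\omega(a_0,b_0)$ belong to $\Omega$ for $\omega\ge0$. By the second expression in (12), the value of $h_\tau$ at these points tends to $\tau(b_0-a_0)^2/(4a_0b_0)=\alpha^2$ as $\omega\to\infty$. In both cases $\alpha^2\le\eta(\tau)$.

(ii) Let $\ell\equiv|J|$. Since the $c_j$ with $j\in J$ sum to one, $\ell\ge3$. Put $\Delta\equiv\min_{j\in J}\|\tilde u_j-v\|^2$, and take any $P\in\mathcal P$ with $m(P)\ge1$. We claim that $\Delta\le(k-1)S$, in the notation of Lemma 3.1.

This is clear if $\Delta\le S$. Otherwise, (9) gives $N_j\ge(\Delta-S)/(1-2c_j)>0$ for $j\in J$. For $i\notin J$ we have $\tilde u_i\perp x$, so $N_i\ge0$. From (7) and the Cauchy–Schwarz inequality,

$$S\ge(\Delta-S)\sum_{j\in J}\frac{c_j^2}{1-2c_j}
\ge(\Delta-S)\frac{\big(\sum_{j\in J}c_j\big)^2}{\sum_{j\in J}(1-2c_j)}=\frac{\Delta-S}{\ell-2}.$$

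Hence $\Delta\le(\ell-1)S\le(k-1)S$, as claimed.

By (7), $0\le\Delta\le(k-1)\big(P(\lambda)+\tau M(P)\big)$. Taking the infimum over $P$ and using Lemma 3.2 completes the proof. ∎

### 4.2 Subspaces that realize the bound

For each $t\in\Lambda$ choose orthonormal eigenvectors $x_{t,1},\dots,x_{t,2k}$. Given $(a,b)\in\Omega$ with $a\ge\tau$, and weights as in (10), put

$$y\equiv\sum_t\sqrt{\mu_t}\,x_{t,1},\qquad z_l\equiv\sum_t\sqrt{\nu_t}\,x_{t,l}\quad(l=2,\dots,k).$$

Then $\|y\|^2=a$ and $\|z_l\|^2=b>0$. The vectors $x,y,z_2,\dots,z_k$ are mutually orthogonal with respect to every polynomial in $A$.

*The term $(k-1)\beta(\tau)$.* Assume $\beta(\tau)>-\infty$ and take $(a,b)=(\tau,\beta(\tau))$. Let $s_1,\dots,s_k\in\mathbb R^{k-1}$ be the vertices of a regular simplex centered at the origin, with $s_i^Ts_j=k\delta_{ij}-1$. Define

$$\tilde u_j\equiv x+y+[z_2,\dots,z_k]\,s_j .$$

For $i\ne j$ and $P\in\mathcal P$,

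$$\tilde u_i^TP(A)\tilde u_j=P(\lambda)+\sum_t\mu_tP(t)-\sum_t\nu_tP(t)=0 .$$

So the $\tilde u_j$ form a harmonic Ritz basis of $\mathcal V=\operatorname{span}(x+y,z_2,\dots,z_k)$. We have $\tan^2\angle(\mathcal V,x)=\tau$, and $\tan^2\angle(\tilde u_j,x)=\tau+(k-1)\beta(\tau)$ for every $j$.

*The term $\eta(\tau)$.* Take any $(a,b)\in\Omega$ with $a\ge\tau$. For $\omega\ge1$ put $w=\omega(y+z_2)$ and $w'=(y-z_2)/\omega$. Then $\|w\|\|w'\|=a+b$ and $w^Tw'=a-b$. The squared distance from the origin to the line through $w$ and $w'$ is

$$\frac{4ab}{(a+b)(\omega^2+\omega^{-2})-2(a-b)} .$$

It equals $a$ for $\omega=1$ and tends to zero as $\omega\to\infty$. Choose $\omega$ such that it equals $\tau$.

Let $\tilde u_1=x+w$ and $\tilde u_2=x+w'$. For $j\ge3$ let $\tilde u_j=x_{t,j}$, with a fixed $t\in\Lambda$. By (10) these vectors satisfy (3), and their span has $\tan^2\angle(\mathcal V,x)=\tau$. Lemma 3.3(ii) gives

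$$\min_j\tan^2\angle(\tilde u_j,x)=\tau+h_\tau(a,b).$$

Taking the supremum over $(a,b)$ finishes the proof of Theorem 4.1. ∎

### 4.3 Discussion

The examples above may have multiple harmonic Ritz values, but their large errors are not caused by an unlucky choice of basis. Replace each $\tilde u_j$ by $\tilde u_j+\delta_jx_{t_j,k+j}$, where $t_j\in\Lambda$ and $t_j\ne\tilde\theta_j$. This preserves (3). The quotient (4) becomes a weighted mean of $(\tilde\theta_j-\sigma)^{-1}$ and $(t_j-\sigma)^{-1}$, and is strictly monotone in $\delta_j^2$. Suitable, arbitrarily small $\delta_j$ therefore make the harmonic Ritz values distinct, while all angles change arbitrarily little.

The multiplicities of the eigenvalues of $A$ are needed only for sharpness. For a matrix with simple eigenvalues (15) holds, but we do not claim that it is attained.

Evaluating $\Phi_k$ is a finite computation. The value $\beta(\tau)$ comes from a linear program. For $\eta(\tau)$ only the upper and lower boundaries of $\Omega\cap\{a\ge\tau\}$ matter, since $D$ is monotone in $b$. On an edge $b=p+ca$, a stationary point of $D$ satisfies $c^2a(a-\tau)=b(b+\tau)$, and this equation is linear in $a$. It is thus enough to inspect the vertices, at most one point inside each edge, and the limits along the unbounded edges. The next two sections give closed forms in the cases of most interest.

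## 5 Shifts close to the eigenvalue

In this section $\lambda_-<\sigma<\lambda_+$.

### 5.1 A bound that is uniform in the shift

The polynomial $Q(t)\equiv(t-\sigma)(t-\lambda)$ belongs to $\mathcal P$, vanishes at $\lambda$ and is positive on $\Lambda$. Put

$$C\equiv\frac{M(Q)}{m(Q)}=\frac{\max_{t\in\Lambda}(t-\sigma)(t-\lambda)}{\min_{t\in\Lambda}(t-\sigma)(t-\lambda)} .\tag{16}$$

This is the condition number $C_\xi$ of [9, Proposition 4.1] for $\xi=(\sigma+\lambda)/2$. It is a continuous function of $\sigma$ on $(\lambda_-,\lambda_+)$, so it is bounded near $\sigma=\lambda$.

**Theorem 5.1.** *If $\lambda_-<\sigma<\lambda_+$, then for every $\tau>0$*

$$\min_j\tan^2\angle(\tilde u_j,x)\le\Phi_k(\tau)\le\big(1+(k-1)C\big)\,\tau .\tag{17}$$

*Proof.* Taking $P=Q$ in (10) shows that

$$a/C\le b\le Ca\qquad\text{on }\Omega.\tag{18}$$

Hence $\beta(\tau)\le C\tau$, and $\eta(\tau)\le C\tau$ by Lemma 3.4. ∎

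### 5.2 The angle at which the dimension enters

Let $\lambda$ be interior. We use three more members of $\mathcal P$:

$$L_\pm(t)\equiv(t-\sigma)(t-\lambda_\pm),\qquad
P_*(t)\equiv1+\frac{(t-\lambda_-)(t-\lambda_+)}{(\sigma-\lambda_-)(\lambda_+-\sigma)} .$$

On $\Lambda$ we have $L_\pm\ge0$ and $P_*\ge1$, and $P_*(\lambda_\pm)=1$. The polynomials $L_+$ and $L_-$ form a basis of $\mathcal P$. Evaluation at $\lambda_\pm$ shows that every $P\in\mathcal P$ with $m(P)\ge1$ has the form

$$P=P_*+\gamma_+L_++\gamma_-L_-,\qquad\gamma_\pm\ge0 .\tag{19}$$

We state the next result for $\sigma<\lambda$. The case $\sigma>\lambda$ follows by changing the signs of $A$ and $\sigma$. Define

$$\tau_*\equiv\frac{-L_+(\lambda)}{M(L_+)}=\frac{(\lambda-\sigma)(\lambda_+-\lambda)}{\max_{t\in\Lambda}(t-\sigma)(t-\lambda_+)} .\tag{20}$$

**Theorem 5.2.** *Let $\lambda$ be interior and $\lambda_-<\sigma<\lambda$.*

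(i) *If $\tau<\tau_*$, then $\Phi_k(\tau)=\tau+\eta(\tau)$ does not depend on $k$. The pair $(\tilde\theta_+,\tilde u_+)$ exists, and*

$$\tan^2\angle(\tilde u_+,x)\le\Phi_k(\tau)\le\tau+h_\tau(\tau_*,C\tau_*)\le(1+C)\tau .\tag{21}$$

(ii) *If $\tau\ge\tau_*$, then $\beta(\tau)>0$, so $\Phi_k(\tau)$ grows linearly as $k\to\infty$.*

(iii) *Suppose in addition that $\sigma\ge\lambda_-+\lambda_+-\lambda$, and that $\frac12(\min\Lambda+\max\Lambda)$ does not lie strictly between $\frac12(\lambda_-+\lambda_+)$ and $\frac12(\sigma+\lambda_+)$. Then*

$$\Phi_k(\tau)=\begin{cases}
\tau+\dfrac1\tau\Big(\tau_*\sqrt C-\sqrt{(\tau_*-\tau)(C\tau_*+\tau)}\Big)^2,&\tau<\tau_*,\\[2ex]
\tau+(k-1)\big(P_*(\lambda)+\tau M(P_*)\big),&\tau\ge\tau_* .
\end{cases}$$

*Moreover, $\Phi_k(\tau_*)=(1+(k-1)C)\tau_*$, so for these shifts the constant in (17) is optimal in the sense of Theorem 4.1.*

*Proof.* (i) Taking $P=L_+$ in (10) gives $L_+(\lambda)+aM(L_+)\ge0$. Thus $a\ge\tau_*$ on $\Omega$, and $\beta(\tau)=-\infty$. The last two inequalities in (21) follow from (18) and Lemma 3.4.

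Case (ii) of Lemma 4.1 cannot occur. So $c_j\ge\frac12$ for some $j\in J$, and $\tan^2\angle(\tilde u_j,x)\le\tau+\eta(\tau)$. It remains to identify $\tilde u_j$.

Apply Lemma 3.1 with $P=L_+$. By (7), $S<0$. Then (9) gives $(1-2c_j)N_j>0$, so $N_j<0$. By (4),

$$N_i=\|(A-\sigma I)\tilde u_i\|^2\Big(1-\frac{\lambda_+-\sigma}{\tilde\theta_i-\sigma}\Big),$$

which is negative precisely if $\sigma<\tilde\theta_i<\lambda_+$. The matrix $L_+(A)$ has only one negative eigenvalue, so by (3) at most one $N_i$ is negative. Hence $\tilde u_j=\tilde u_+$.

(ii) Let $\lambda_r\in\Lambda$ maximize $L_+$. Choose

$$\mu_{\lambda_r}=\tau_*,\qquad\nu_{\lambda_+}=b_*\equiv\tau_*\,Q(\lambda_r)/Q(\lambda_+)>0,\tag{22}$$

and let all other weights be zero. Then (10) holds for $L_+$ and $Q$, which span $\mathcal P$. So $(\tau_*,b_*)\in\Omega$. Since $(1,1)\in\Omega_0$, we get $\beta(\tau)\ge b_*+\tau-\tau_*>0$.

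(iii) The convex parabolas $P_*$, $Q$ and $L_+$ have their vertices at

$$\tfrac12(\lambda_-+\lambda_+)\le\tfrac12(\sigma+\lambda)\le\tfrac12(\sigma+\lambda_+).$$

By assumption, one and the same end point $\lambda_r$ of the spectrum maximizes all three on $\Lambda$. Also $m(Q)=Q(\lambda_+)$. Thus $b_*=C\tau_*$ in (22). For $\tau<\tau_*$ this gives $\eta(\tau)\ge h_\tau(\tau_*,C\tau_*)$, and the first formula follows from (21).

Now let $\tau\ge\tau_*$. Then $L_\pm(\lambda)+\tau L_\pm(\lambda_r)\ge0$ for both signs. For $P$ as in (19),

$$P(\lambda)+\tau M(P)\ge P(\lambda)+\tau P(\lambda_r)\ge P_*(\lambda)+\tau M(P_*).$$

By Lemma 3.2, $\beta(\tau)=P_*(\lambda)+\tau M(P_*)$. Furthermore,

$$P_*(\lambda)=\frac{(\lambda-\sigma)(\lambda+\sigma-\lambda_--\lambda_+)}{(\sigma-\lambda_-)(\lambda_+-\sigma)}\ge0 .$$

Put $K\equiv\beta(\tau)/\tau\ge M(P_*)\ge1$. For $(a,b)\in\Omega$ with $a\ge\tau$, equation (10) with $P=P_*$ gives

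$$b\le P_*(\lambda)+aM(P_*)\le Ka\qquad\text{and}\qquad a\le bM(P_*)\le Kb .$$

Lemma 3.4 yields $\eta(\tau)\le\beta(\tau)$, which proves the second formula. Finally, (10) with $P=P_*$ and the weights (22) reads $P_*(\lambda)+\tau_*M(P_*)=C\tau_*$. ∎

### 5.3 Discussion

To obtain an a priori bound from (5) and (6), the right-hand side of (5) must be less than $\lambda_+-\lambda$. After clearing denominators, this condition becomes $\tau L_+(t)<-L_+(\lambda)$ for all $t\in\Lambda$, that is, $\tau<\tau_*$.

On this range Theorems 4.1 and 5.2(i) give the exact worst case for the same vector $\tilde u_+$. The bound from (5) and (6) tends to infinity as $\tau\uparrow\tau_*$, whereas (21) never exceeds $(1+C)\tau$. For $\tau\to0$ the closed-form bound $\tau+h_\tau(\tau_*,C\tau_*)$ behaves like $\tau(C+1)^2/(4C)$. This agrees with the asymptotic improvement, by way of [10], that is suggested in [9, Section 5].

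Part (ii) explains why the range of (5) and (6) could not be extended. For $\tau\ge\tau_*$ there is no finite bound in terms of $\tau$, $\sigma$ and the set of eigenvalues alone, even for the best harmonic Ritz vector. Once $k$ is allowed to enter, (17) covers all angles.

As an illustration, take the spectrum used in [9, Section 4.4]. It extends from $1$ to $200$, with $\lambda_-=100$, $\lambda=110$ and $\lambda_+=114$. Part (iii) applies for $104\le\sigma<110$. For $\sigma=109.75$ we find $\tau_*\approx8.1\cdot10^{-5}$ and $C\approx697$. As $\sigma\uparrow110$, the threshold $\tau_*$ tends to zero while $C$ tends to about $743$.

## 6 A shift equal to the eigenvalue

### 6.1 General subspaces

**Theorem 6.1.** *Let $\sigma=\lambda$, and put $C_*\equiv\min\{M(P):P\in\mathcal P,\ m(P)\ge1\}$. Then*

$$\Phi_k(\tau)=\big(1+(k-1)C_*\big)\,\tau\qquad\text{for all }\tau>0.$$

*This equals $k\tau$ if $\Lambda$ has two elements, and exceeds $k\tau$ otherwise. If $\lambda$ is interior, then*

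$$\Phi_k(\tau)=\Big(k+(k-1)\max_{t\in\Lambda}\frac{(t-\lambda_-)(t-\lambda_+)}{(\lambda-\lambda_-)(\lambda_+-\lambda)}\Big)\,\tau .\tag{23}$$

*Proof.* Every $P\in\mathcal P$ now vanishes at $\lambda$. By Lemma 3.2 the minimum $C_*$ is attained and $\beta(\tau)=C_*\tau$. Inserting a minimizer in (10) gives $a/C_*\le b\le C_*a$ on $\Omega$. So $\eta(\tau)\le C_*\tau$ by Lemma 3.4, and the formula for $\Phi_k$ follows.

We have $C_*\ge1$, with equality if and only if some $P\in\mathcal P$ equals one on $\Lambda$. Interpolation gives such a $P$ if $\Lambda$ has two elements. It does not exist otherwise, since $P-1$ is a nonzero polynomial of degree at most two.

For interior $\lambda$, (19) shows that $P\ge P_*$ on $\Lambda$ whenever $m(P)\ge1$. Hence $C_*=M(P_*)$, which is (23). ∎

Thus (1) is true for matrices with three distinct eigenvalues, such as the $3\times3$ test matrix in [9, Section 7.1]. One more eigenvalue is enough to violate it, and no multiplicities are needed.

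**Example 6.1.** Let $A=\operatorname{diag}(0,-1,1,q)$ with $q\ge2$, and let $\sigma=\lambda=0$. For $\delta>0$ let $\mathcal V$ be spanned by

$$\tilde u_1=\big(1,\ \delta(q-1),\ \delta(q+1),\ \delta\big)^T,\qquad\tilde u_2=\big(1,\ -\delta q,\ -\delta q,\ 2\delta\big)^T .$$

One checks that $\tilde u_1^TA\tilde u_2=\tilde u_1^TA^2\tilde u_2=0$. So these are the harmonic Ritz vectors, with the distinct harmonic Ritz values $(3q^2+2)/(5q)$ and $3q/2$. The squared tangents of their angles with $x$ are $(2q^2+3)\delta^2$ and $(2q^2+4)\delta^2$.

The average of the two vectors is $(1,-\delta/2,\delta/2,3\delta/2)^T$, so $\tau\le11\delta^2/4$. Therefore

$$\min_j\tan^2\angle(\tilde u_j,x)\ge\tfrac4{11}(2q^2+3)\,\tau\ge4\tau,$$

although $k=2$. Letting $q$ grow shows that no function of $k$ alone can replace the factor $k$ in (1).

### 6.2 Krylov subspaces

A Krylov subspace satisfies $\dim(\mathcal V+A\mathcal V)\le k+1$. Under this condition the spectrum drops out of the bound, as predicted in [9]. The proof uses a form of the known fact that, in a Krylov subspace, the harmonic Ritz residuals are all parallel to a minimal residual vector, cf. [5, 6].

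**Theorem 6.2.** *Let $\sigma=\lambda$ and $\dim(\mathcal V+A\mathcal V)\le k+1$. Put $\tau'\equiv\tan^2\angle(\mathcal V+A\mathcal V,x)$. Then*

$$\min_j\tan^2\angle(\tilde u_j,x)\le k\tau-(k-1)\tau'\le k\tau .$$

*The factor $k$ cannot be reduced.*

*Proof.* Let $B\equiv A-\lambda I$ and $\mathcal W\equiv\mathcal V+A\mathcal V$. The space $B\mathcal V$ has dimension $k$ and is contained in $\mathcal W\cap x^\perp$. The latter has dimension at most $k$, since $\mathcal V\not\subset x^\perp$. Hence $B\mathcal V=\mathcal W\cap x^\perp$.

Let $v'$ be the multiple of the projection of $x$ on $\mathcal W$ with $x^Tv'=1$. Then $v'\perp B\mathcal V$, so $y_j\equiv\tilde u_j-(x^T\tilde u_j)v'$ is the orthogonal projection of $\tilde u_j$ on $B\mathcal V$. By (2), $y_j=(\tilde\theta_j-\lambda)^{-1}B\tilde u_j$. By (3), the $y_j$ are mutually orthogonal.

For $j\in J$ we have $\tan^2\angle(\tilde u_j,x)=\tau'+\|y_j\|^2$. From $v=v'+\sum_jc_jy_j$ and $\sum_{j\in J}c_j^2\ge1/k$ we obtain

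$$\tau-\tau'=\sum_{j=1}^kc_j^2\|y_j\|^2\ge\frac1k\min_{j\in J}\|y_j\|^2 .$$

This proves the bound.

For equality, let $A$ have order $k+1$, distinct eigenvalues and orthonormal eigenvectors $x,x_1,\dots,x_k$. The vectors $x+\delta x_j$ form a harmonic Ritz basis of their span, and the dimension condition holds trivially. Each has squared tangent $\delta^2$, while $\tau=\delta^2/k$. ∎

## 7 Selecting a good harmonic Ritz vector

Except in Theorem 5.2(i), our bounds do not say which harmonic Ritz vector is the good one. We now show that a rule from [9, Section 7.1] finds a vector for which a bound like (17) holds.

Normalize the $\tilde u_j$ to unit length and let $\rho_j\equiv\tilde u_j^TA\tilde u_j$. *Product selection* takes an index $j$ that minimizes $\|(A-\sigma I)\tilde u_j\|^2$. For finite $\tilde\theta_j$ this quantity is the product $(\rho_j-\sigma)(\tilde\theta_j-\sigma)$.

**Theorem 7.1.** *Suppose that $d\equiv|\lambda-\sigma|<g\equiv\min_{t\in\Lambda}|t-\sigma|$. Put*

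$$\varepsilon\equiv\sin^2\angle(\mathcal V,x),\qquad\widehat C\equiv\frac{\max_{t\in\Lambda}(t-\sigma)(t-\lambda)}{g\,(g-d)} .$$

*Then the index $j$ given by product selection satisfies*

$$\sin^2\angle(\tilde u_j,x)\le k\widehat C\varepsilon\qquad\text{and}\qquad|\rho_j-\lambda|\le(g+d)\,k\widehat C\varepsilon .\tag{24}$$

*Proof.* Since $d<g$, the polynomial $Q(t)=(t-\sigma)(t-\lambda)$ is positive on $\Lambda$, and $Q(A)$ is positive semidefinite.

Write $v/\|v\|=\sum_i\gamma_i\tilde u_i$. The triangle inequality gives $\sum_i|\gamma_i|\ge1$, so $\sum_i\gamma_i^2\ge1/k$. By (3),

$$\sum_i\gamma_i^2\,\tilde u_i^TQ(A)\tilde u_i=\frac{v^TQ(A)v}{\|v\|^2}\le M(Q)\,\varepsilon .$$

Hence $\tilde u_i^TQ(A)\tilde u_i\le kM(Q)\varepsilon$ for some $i$.

Product selection minimizes $\tilde u_j^TR(A)\tilde u_j$, where

$$R(t)\equiv(t-\sigma)^2-d^2=(t-\lambda)(t+\lambda-2\sigma).$$

We have $R(\lambda)=0$. For $t\in\Lambda$,

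$$R(t)\le\Big(1+\frac dg\Big)Q(t),\qquad R(t)\ge g^2-d^2,\qquad R(t)\ge(g-d)\,|t-\lambda| .$$

The first of these inequalities gives

$$\tilde u_j^TR(A)\tilde u_j\le\tilde u_i^TR(A)\tilde u_i\le\Big(1+\frac dg\Big)kM(Q)\varepsilon=(g^2-d^2)\,k\widehat C\varepsilon .$$

By the other two, the left-hand side is at least $(g^2-d^2)\sin^2\angle(\tilde u_j,x)$, and also at least $(g-d)|\rho_j-\lambda|$. ∎

The bounds (24) need no condition on the angle or on the separation of the harmonic Ritz values. Their constants stay bounded as $\sigma\to\lambda$. In particular, the selected Rayleigh quotient is accurate to second order in the angle also for $\sigma=\lambda$, where (5) gives no information.

No other selection rule can guarantee much more for all shifts near $\lambda$. To see this, take an interior $\lambda$ with $\lambda_+-\lambda<\lambda-\lambda_-$. Let the midpoint of the spectrum lie outside $(\lambda_-,\lambda_+)$, and let the multiplicities be as in Theorem 4.1. For $\sigma<\lambda$ close to $\lambda$, Theorem 5.2(iii) applies and $\widehat C=C$.

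The first construction of Section 4.2 then gives a subspace with $\tau=\tau_*$ and a harmonic Ritz basis in which every vector has $\tan^2\angle(\tilde u_j,x)=(1+(k-1)C)\tau_*$. As $\sigma\uparrow\lambda$, we have $\tau_*\to0$, and $C$ tends to a finite limit $C_0$. So

$$\frac{\sin^2\angle(\tilde u_j,x)}{\varepsilon}\to1+(k-1)C_0\qquad\text{for every }j,$$

while the constant in the first bound of (24) tends to $kC_0$. For these matrices, the guarantee for product selection is thus asymptotically within a factor $k/(k-1)$ of the best guarantee, uniform in the shift, that any selection rule can have.
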